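# Structure learning for extremal graphs with strong and weak edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Under asymptotic dependence, the extremal variogram recovers trees non-parametrically and general graphs in the Hüsler–Reiss family. We show that the same statistic recovers graphs with cycles non-parametrically in a class of models that allows asymptotic independence. These models have two kinds of edges. Strong edges carry increment laws as in an extremal tree, with exponential moments but possibly without densities. Weak edges are the interactions of a smooth homogeneous gauge function. We assume that an extreme of any one variable drives the vector along a non-degenerate interior direction. The inverse variogram at exceedance probability $q$ is then a matrix supported on the blocks of strong edges, plus a Hessian of the gauge divided by $\log(1/q)$, plus a term of smaller order. If the strong edges form a forest and every weak edge appears in one of these Hessians, thresholding recovers the graph and the type of each edge in any fixed dimension. Every connected graph can occur, with any forest as its strong edges. Cycles of strong edges are allowed if they are Hüsler–Reiss, but not in general. The bias bound decays only logarithmically in $q$.

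## 1 Introduction

Graphical models describe the joint tail of a random vector $X=(X_1,\dots,X_d)$ through a small number of local interactions. For multivariate Pareto distributions they were introduced by Engelke and Hitz (2020), and on trees they are closely related to the tail limits of Markov trees in Segers (2020). Since the graph is rarely known, it has to be estimated from the largest observations.

Engelke and Volgushev (2022) found that for trees this requires no parametric model. Their extremal variogram, a matrix of conditional variances computed from ranks, is additive along the tree. Engelke, Lalancette and Volgushev (2021) use the same statistic to learn arbitrary connected graphs, provided that the limit is a Hüsler–Reiss distribution. These results leave two restrictions. Cycles are handled only in a parametric family, and all pairs of variables must be asymptotically dependent. The second restriction matters in practice. For the Danube network, Farrell, Eastoe and Lee (2024) report asymptotic dependence between many flow-connected stations and asymptotic independence between some others.

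Several graphical theories go beyond asymptotic dependence. Engelke, Ivanovs and Strokorb (2022) work with general exponent measures. Casey and Papastathopoulos (2023) derive conditional limits in the sense of Heffernan and Tawn (2004) on decomposable graphs. Papastathopoulos and Wadsworth (2026) define graphical models through the gauge function of a limit set and study dependence coefficients on block graphs. Closest in method to the present paper, Farrell et al. (2024), following Wadsworth (2020), impose a Gaussian copula on the conditional residuals and select a graph by the graphical lasso. To our knowledge, these works give no guarantee of graph recovery.

In this paper we show that relaxing asymptotic dependence also removes the need for a parametric model on cycles. We multiply the increment structure of an extremal forest, whose edges we call strong, by a factor $e^{-g}$. The gauge function $g$ is smooth and homogeneous, and we call its interactions weak edges. Nodes in different trees of the forest are asymptotically independent. Under conditions (A1)–(A3) below, which concern smoothness, a non-degenerate interior direction of extremes and exponential moments, we prove that the inverse variogram rooted at node $m$ satisfies

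$$
\Theta^{(m)}(q)=K^{(m)}(q)+\frac{H^{(m)}}{\log(1/q)}+o\Big(\frac1{\log(1/q)}\Big),\qquad q\to0 .
$$

Here $K^{(m)}(q)$ is a weighted Laplacian of the forest and $H^{(m)}$ is a Hessian of $g$, both with node $m$ removed. Strong edges, weak edges and non-edges therefore appear at three different orders of magnitude, as long as each weak edge is visible in some $H^{(m)}$. In this sense **the extremal variogram identifies, non-parametrically, any graph in which every cycle contains a weak edge.** Extremal trees are the case with no weak edges. The estimator does not need to know the dependence regime, and it uses neither smoothing nor a bound on the degree.

The Gaussian behaviour of smooth light-tailed densities under extreme conditioning is classical (Balkema and Embrechts, 2007). So is reading a graph from the Hessian of a log-density (e.g., Spantini, Bigoni and Marzouk, 2018), and the link between gauges and conditional limits is due to Nolde and Wadsworth (2022). Without strong edges, our expansion combines these ideas. With strong edges a limit theorem is not enough. The Gaussian part of the limit involves only sums of entries of $H^{(m)}$ over whole trees, and the endpoints of the weak edges must be read from corrections of order $1/\log(1/q)$. We show that at this order neither the non-Gaussian increments nor the non-linear standardization of the margins creates a false edge.

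Section 2 defines the models. Section 3 gives the expansion and shows that the restriction on strong cycles cannot be dropped. Section 4 proves consistent recovery in fixed dimension and, for models without strong edges, an error bound in growing dimensions. All proofs are in the Appendix.

## 2 Graphical models with strong and weak edges

### 2.1 Definition

Let $V=\{1,\dots,d\}$ with $d\ge3$, and let $E_0$ be a set of edges on $V$, called **strong**. The connected components of $(V,E_0)$ are called **clusters**. Its **blocks** are its maximal 2-connected subgraphs and the edges that lie on no cycle. If $E_0$ is a forest, the blocks are simply its edges.

Choose a base node $i_b$ in each block $b$. The increments of $x\in\mathbb R^d$ are
$$
w=(w_b)_b,\qquad w_b=(x_j-x_{i_b})_{j\in b\setminus\{i_b\}}.
$$
Choose also one representative of each cluster. The increments and the values at the representatives form a linear coordinate system on $\mathbb R^d$.

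Given $\sigma$-finite measures $\nu_b$, put $\nu=\bigotimes_b\nu_b$. Let $\mu$ be the product of $\nu$ on the increments and Lebesgue measure on the values at the representatives. It does not depend on the choice of representatives.

We assume that $X$ has continuous margins and the same copula as a random vector $Z$ with continuous margins that satisfies the following conditions.

**(A1)** There are an open cone $\mathcal K\subset(0,\infty)^d$, a constant $a\in(0,1/2]$ and a function $h\in C^2(\mathcal K)$ such that
$$
\mathbb P(Z\in dx)=\{1+O(|x|^{-1-a})\}\,e^{-h(x)}\mu(dx),\qquad x\in\mathcal K,\ |x|\to\infty .
$$
There is a function $g\in C^3(\mathcal K)$, homogeneous of order one, such that $x\mapsto t^{-1}h(tx)-g(x)$ and its first two derivatives are $O(t^{-a})$ as $t\to\infty$, locally uniformly on $\mathcal K$.

**(A2)** For each cluster $c$, consider the vectors that are constant on every cluster and equal to one on $c$. Among them, $g$ has a local minimum $\alpha^c\in\mathcal K$ with $g(\alpha^c)>0$ and positive definite restricted Hessian. For all $m\in c$ and $\delta>0$,
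$$
\limsup_{t\to\infty}t^{-1}\log\mathbb P\big(Z_m>t,\ |Z-t\alpha^c|>\delta t\big)<-g(\alpha^c).
$$

For $m\in c$ write $\alpha^m=\alpha^c$. Let $B_mw$ be the vector with increments $w$ that vanishes at $m$ and at the representatives of the other clusters. Put $\theta^m=B_m^\top\nabla g(\alpha^m)$.

**(A3)** The measure $\nu$ is not concentrated on an affine hyperplane. For each $m$, the integral $\int e^{-\vartheta^\top w}\nu(dw)$ is finite for all $\vartheta$ in a neighbourhood of $\theta^m$.

Condition (A3) is void if $E_0=\emptyset$. Let $\nu_\vartheta$ be the probability measure proportional to $e^{-\vartheta^\top w}\nu(dw)$, and let $D^{(m)}$ be its covariance matrix at $\vartheta=\theta^m$. This matrix is invertible and block diagonal.

Multiplying the coordinates in each cluster $c$ by $g(\alpha^c)$ preserves the copula and the three conditions. We therefore assume $g(\alpha^c)=1$ in all results.

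**Definition 1.** A pair $\{i,j\}\notin E_0$ is a **weak edge** if $\partial_i\partial_jg$ does not vanish identically. The graph of the model is $G=(V,E)$, where $E$ consists of the strong and the weak edges.

If the density of $Z$ is exactly $e^{-g}$ times a product of positive functions of the differences along strong edges, then $Z$ is an ordinary graphical model on $G$. The conditions require much less. They constrain only the tail, and the lower-order part $h-g$ need not respect the graph. For $E_0=\emptyset$, Definition 1 is a smooth version of the geometric graphical models of Papastathopoulos and Wadsworth (2026).

The entries of $\alpha^m$ play the role of the Heffernan–Tawn location coefficients. Condition (A2) requires them to be positive, which excludes inverted max-stable distributions, for instance. Gauges that are not smooth at $\alpha^m$ are excluded by (A1).

Let $F_i$ be the distribution function of $X_i$, and let
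$$
\chi_{ij}=\lim_{q\to0}\mathbb P\{F_j(X_j)>1-q\mid F_i(X_i)>1-q\}
$$
be the extremal correlation.

**Proposition 1.** *Under (A1)–(A3), $\chi_{ij}$ exists for all $i\ne j$. It is positive if and only if $i$ and $j$ belong to the same cluster.*

### 2.2 Examples

We call a block $b$ **Hüsler–Reiss** if $\nu_b$ has a Lebesgue density of the form
$$
\exp\Big\{-\tfrac12\sum\kappa_{ij}(x_i-x_j)^2+\text{an affine function of }w_b\Big\}.
$$
The sum runs over the edges of $b$, all $\kappa_{ij}$ are non-zero, and the quadratic form is positive definite in $w_b$.

**Example 1 (only strong edges).** Let $Y$ be a multivariate Pareto distribution that is an extremal graphical model on a tree, with $\mathbb P(Y_i\ne Y_j)>0$ for $i\neq j$. Suppose that its extremal functions have a finite negative moment, which is condition (T) of Engelke and Volgushev (2022).

By their Proposition 1, the increments of $Z=\log Y$ given $Y_1>1$ are independent. Take their joint law as $\nu$. For every root $m$, the logarithm of the extremal function has a finite moment generating function near zero. Hence (A1)–(A3) hold with $g(x)=x_1$ and $\alpha^m=(1,\dots,1)$. The same is true for a Hüsler–Reiss distribution on any connected graph, and then all blocks are Hüsler–Reiss.

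**Example 2 (only weak edges).** Let $X$ be Gaussian with standard margins, correlations $\rho_{ij}>0$ and precision matrix $Q$. Then $Z_i=\operatorname{sign}(X_i)X_i^2/2$ satisfies the conditions with
$$
g(x)=\sum_{i,j}Q_{ij}\sqrt{x_ix_j},\qquad h(x)=g(x)+\tfrac12\sum_i\log x_i+\text{const},\qquad \alpha^m_j=\rho_{jm}^2 .
$$
For $i,j\ne m$ we have $\partial_i\partial_jg(\alpha^m)=Q_{ij}/(2\rho_{im}\rho_{jm})$.

**Example 3 (any graph and any forest).** Let $G=(V,E)$ be connected and let $E_0\subset E$ be a forest. On each strong edge, choose any non-degenerate probability law with all exponential moments. It may be discrete or singular.

On each remaining edge, choose any bounded $\varphi_{ij}\in C^3(\mathbb R)$ with $\sup\varphi_{ij}<0$ and $\varphi_{ij}''>\varphi_{ij}/4$. Put
$$
g(x)=\beta\sum_ix_i+\sum_{\{i,j\}\in E\setminus E_0,\ i<j}\sqrt{x_ix_j}\;\varphi_{ij}\big(\log(x_i/x_j)\big),
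$$
with $\beta$ so large that $g(x)\ge\sum_ix_i$. The law proportional to $e^{-g}\mu$ on $(0,\infty)^d$ satisfies (A1)–(A3), and $\partial_i\partial_jg<0$ everywhere for each weak edge. This is verified in Appendix A.4. Every edge of $G$ thus carries an infinite-dimensional parameter.

## 3 The extremal variogram

### 3.1 Expansion of the inverse variogram

Let $\xi_i=-\log\{1-F_i(X_i)\}$ and $\ell=\log(1/q)$. The pre-asymptotic extremal variogram of Engelke and Volgushev (2022), rooted at $m$, is
$$
\Gamma^{(m)}_{ij}(q)=\operatorname{Var}(\xi_i-\xi_j\mid\xi_m>\ell).
$$
It is finite for every $q\in(0,1)$, although it may diverge as $q\to0$. The matrix
$$
\Sigma^{(m)}_{ij}(q)=\tfrac12\big\{\Gamma^{(m)}_{im}(q)+\Gamma^{(m)}_{jm}(q)-\Gamma^{(m)}_{ij}(q)\big\},\qquad i,j\ne m,
$$
is the conditional covariance matrix of $(\xi_i-\xi_m)_{i\ne m}$. We call $\Theta^{(m)}(q)=\Sigma^{(m)}(q)^{-1}$ the **inverse variogram**.

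Let $H^{(m)}=(\partial_i\partial_jg(\alpha^m))_{i,j\ne m}$. Let $K^{(m)}$ be the matrix of the quadratic form $x\mapsto w^\top(D^{(m)})^{-1}w$ on $\{x:x_m=0\}$, where $w$ denotes the increments of $x$. We write $\tilde O(t^{-r})$ for $O\{t^{-r}(\log t)^C\}$ with some constant $C$.

**Theorem 1.** *Assume (A1)–(A3) and let $m\in V$. Then $\Sigma^{(m)}(q)$ is invertible for small $q$, and as $q\to0$,*
$$
\Theta^{(m)}(q)=K^{(m)}(q)+\ell^{-1}H^{(m)}+\tilde O(\ell^{-1-a}).\tag{1}
$$
*Here $K^{(m)}(q)\to K^{(m)}$, and the following hold for distinct $i,j\ne m$.*

1. *If $i$ and $j$ lie in no common block, then $K_{ij}^{(m)}(q)=0$.*
2. *If the edge $\{i,j\}$ is a block $b$, then $K^{(m)}_{ij}=-1/\operatorname{Var}_{\nu_{\theta^m}}(w_b)<0$.*
3. *If $i$ and $j$ lie in a common Hüsler–Reiss block, then $K_{ij}^{(m)}(q)=0$ for $\{i,j\}\notin E_0$, and $K_{ij}^{(m)}=-\kappa_{ij}$ for $\{i,j\}\in E_0$.*

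To identify the whole graph we use two further conditions.

**(C)** Every block that contains a cycle is Hüsler–Reiss.

**(F)** For every weak edge $\{i,j\}$ there is an $m\notin\{i,j\}$ with $H^{(m)}_{ij}\ne0$.

Condition (C) is void if the strong edges form a forest, and (F) is a faithfulness condition. Both hold in Examples 1–3. The next result is immediate from Theorem 1.

**Corollary 1.** *Under (A1)–(A3), (C) and (F), as $q\to0$,*
$$
\max_{m\notin\{i,j\}}\big|\Theta^{(m)}_{ij}(q)\big|\ \begin{cases}\asymp1,&\text{if }\{i,j\}\text{ is a strong edge},\\ \asymp\ell^{-1},&\text{if }\{i,j\}\text{ is a weak edge},\\ =\tilde O(\ell^{-1-a}),&\text{if }\{i,j\}\notin E.\end{cases}
$$

In particular, the variograms determine $E_0$ and $E$ within this class of models. By Proposition 1, they also determine which pairs are asymptotically dependent.

### 3.2 Strong cycles and the role of the root

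Condition (C) cannot be dropped. The roots must also be kept separate, although under asymptotic dependence it is common to average the variograms over $m$.

**Proposition 2.**

1. *There is a model that satisfies (A1)–(A3), has a smooth density that factorizes on the four-cycle $E=E_0=\{12,23,34,41\}$, and has $\lim_{q\to0}\Theta^{(1)}_{24}(q)\ne0$.*
2. *Let $X$ be the Gaussian Markov chain $1-2-3$ with $\rho_{12}=\rho_{23}=1/2$. For all small $q$, every minimum spanning tree with weights $\sum_m\Gamma^{(m)}_{ij}(q)$ contains the false edge $\{1,3\}$.*

## 4 Structure learning

### 4.1 Estimation

Suppose that we observe $n\ge 3$ independent copies of $X$. Let $R_{si}$ be the rank of observation $s$ in coordinate $i$, with rank one for the largest value, and put $\hat\xi_{si}=\log(n/R_{si})$.

For $1\le k<n$, let $\hat\Sigma^{(m)}$ be the empirical covariance matrix, with divisor $k$, of $(\hat\xi_{si}-\hat\xi_{sm})_{i\ne m}$ over the $k$ observations with $R_{sm}\le k$. This is the empirical extremal variogram in covariance form. Throughout this section, $q=k/n$ and $\ell=\log(n/k)$.

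The concentration bounds of Engelke et al. (2021) assume asymptotic dependence. At the cost of logarithmic factors, the following bound holds for every copula.

**Proposition 3.** *There is a universal constant $C_0$ such that, for every $X$ with continuous margins and every $\varepsilon\in(0,1]$,*
$$
\mathbb P\Big(\max_{m,i,j}\big|\hat\Sigma^{(m)}_{ij}-\Sigma^{(m)}_{ij}(q)\big|>C_0\varepsilon(\log n)^2\Big)\le C_0\,nd^3e^{-k\varepsilon^2/C_0}.
$$

Let $\hat\Theta^{(m)}$ be the inverse of $\hat\Sigma^{(m)}$, or zero if the latter is singular. Define
$$
\hat E=\Big\{\{i,j\}:\max_{m\notin\{i,j\}}|\hat\Theta^{(m)}_{ij}|>\frac1{\ell\log\ell}\Big\},\qquad 
\hat E_0=\Big\{\{i,j\}:\max_{m\notin\{i,j\}}|\hat\Theta^{(m)}_{ij}|>\frac1{\sqrt\ell}\Big\}.
$$
The only tuning parameter is $k$.

**Theorem 2.** *Assume (A1)–(A3), (C) and (F). There are constants $q^*,c,C>0$, depending on the model, such that for all $k\le q^*n$,*
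$$
\mathbb P\big(\hat E\ne E\text{ or }\hat E_0\ne E_0\big)\le Cn\exp\Big\{-\frac{ck}{(\log n)^4(\ell\log\ell)^2}\Big\}.
$$
*In particular, the graph and the types of its edges are recovered with probability tending to one whenever $(\log n)^8\le k\le q^*n$.*

As for extremal trees, $k/n$ need not tend to zero. However, the remainder in (1) is only bounded by a power of $1/\log(1/q)$, so $q^*$ can be very small. We make no claim about performance at a particular sample size.

**Remark 1.** The same estimator remains consistent if $X$ is only in the domain of attraction of a distribution from Example 1, under conditions (B) and (T) of Engelke and Volgushev (2022). For $n^\zeta\le k=o(n)$ with $\zeta>0$, the bound of Engelke et al. (2021), as restated in the supplement of the former paper, gives for some $\kappa>0$
$$
\hat\Sigma^{(m)}-(K^{(m)})^{-1}=O_{\mathbb P}\{(q^\kappa+k^{-1/2})\ell^2\}=o_{\mathbb P}(\ell^{-2}).
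$$
Hence $\mathbb P(\hat E=\hat E_0=E)\to1$.

### 4.2 Estimation in growing dimensions

In this subsection there are no strong edges, and the model and its dimension may depend on $n$. Let $M$ be the largest $\ell_1$ norm of a column of any $H^{(m)}$. With $\|\cdot\|_\infty$ denoting the largest absolute entry, put
$$
H_{\min}=\min_{\{i,j\}\in E}\ \max_{m\notin\{i,j\}}|H^{(m)}_{ij}|,\qquad 
\delta_q=\max_m\big\|\ell^{-1}\Sigma^{(m)}(q)-(H^{(m)})^{-1}\big\|_\infty .
$$
By Theorem 1, $\delta_q\to0$ for each fixed model. Thus $\delta_q$ compares the entries of $\ell^{-1}\Sigma^{(m)}(q)$ with their own limits, and it depends only on the trivariate margins of $X$.

We replace matrix inversion by the linear program of Cai, Liu and Luo (2011). With $\tau=H_{\min}/(5M)$, column $j$ of $\hat H^{(m)}$ minimizes $\|v\|_1$ subject to
$$
\|\ell^{-1}\hat\Sigma^{(m)}v-e_j\|_\infty\le\tau ,
$$
and it is zero if no such $v$ exists. Let $\tilde E$ consist of the pairs $i<j$ with $\max_{m\notin\{i,j\}}|\hat H^{(m)}_{ij}|>H_{\min}/2$. Unlike $\hat E$, this estimator uses $M$ and $H_{\min}$.

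**Theorem 3.** *Assume (A1) and (A2) with $E_0=\emptyset$ and $H_{\min}>0$. If $\delta_q\le H_{\min}/(10M^2)$, then for universal constants $c,C>0$,*
$$
\mathbb P(\tilde E\ne E)\le Cnd^3\exp\Big[-ck\Big\{\frac{\ell H_{\min}}{M^2(\log n)^2}\wedge1\Big\}^2\Big].
$$

Suppose that $M$ and $1/H_{\min}$ are bounded and that $\delta_q\to0$ uniformly in $d$. A small fixed value of $k/n$ then gives consistency whenever $\log d=o\{n/(\log n)^4\}$. In general this uniformity is an additional assumption. In Example 2 it always holds, with $\delta_q=O(\ell^{-1/2})$; see Appendix A.4.

## Appendix

### A.1 Technical preliminaries

All asymptotics in A.1–A.3 are for $t\to\infty$. A quantity is called *negligible* if it is $O(t^{-r})$ for every $r$.

Fix $m$ and write $\alpha=\alpha^m$, $B=B_m$, $\theta=\theta^m$, $D=D^{(m)}$ and $H=\nabla^2g(\alpha)$. Let $A$ be the matrix whose columns are the indicators of the $p$ clusters that do not contain $m$. Put
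$$
J=A^\top HA,\qquad L=B^\top HA,\qquad N=B^\top HB .
$$
If $p=0$ or $E_0=\emptyset$, the corresponding terms below are absent. Homogeneity and (A2) give
$$
\alpha^\top\nabla g(\alpha)=1,\qquad H\alpha=0,\qquad A^\top\nabla g(\alpha)=0,\qquad J\succ0 .
$$

For large $t$, the function $v\mapsto t^{-1}h\{t(\alpha+Av)\}$ is uniformly strongly convex on a fixed ball around zero, and its gradient at zero is $O(t^{-a})$. Its minimizer $v_t$ on this ball defines a point $x_t=t(\alpha+Av_t)$ with
$$
A^\top\nabla h(x_t)=0,\qquad x_t/t=\alpha+O(t^{-a}).
$$
The objects $\alpha$, $A$ and $x_t$ depend on $m$ only through its cluster.

We use the coordinates
$$
x=x_t+s\alpha+\sqrt t\,Au+Bw .
$$
In these coordinates $x_m=t+s$ and $\mu(dx)=t^{p/2}\,ds\,du\,\nu(dw)$. Let $(S,U,W)$ be the coordinates of $Z$, and define the box
$$
\mathcal B_t=\{0<s\le\log^2t,\ |u|\le\log^2t,\ |w|\le\log^2t\}.
$$
By (A1), uniformly on the box and its translates by $v\alpha$ with $0\le v\le2$,
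$$
\nabla h(x_t)=\nabla g(\alpha)+O(t^{-a}),\qquad t\nabla^2h(x)=H+\tilde O(t^{-a}).\tag{A.1}
$$
Let $P_t$ be the probability measure on $\mathcal B_t$ proportional to $e^{-h}\mu$. Let $\pi_t$ be the law on $\{|u|\le\log^2t\}$ with density proportional to $\exp\{-h(x_t+\sqrt tAu)\}$. Error terms involving $(S,U,W)$ are understood uniformly on the box.

**Lemma 1.** *The probability $\mathbb P(Z\notin\mathcal B_t\mid Z_m>t)$ is negligible. The law of $Z$ given $Z\in\mathcal B_t$ has density $1+O(t^{-1-a})$ with respect to $P_t$. Under $P_t$,*

1. *$(S,U,W)$ converges in law to $\operatorname{Exp}(1)\otimes\mathcal N(0,J^{-1})\otimes\nu_\theta$;*
2. *the law of $U$ has density $1+\tilde O(t^{-1/2})$ with respect to $\pi_t$;*
3. *$\operatorname{Cov}(U)=J^{-1}+\tilde O(t^{-a})$.*

**Proof.** By (A3), there is an $\eta>0$ such that $e^{-\theta^\top w+2\eta|w|}$ is $\nu$-integrable. Consider the region where $s>0$ and $|x-t\alpha|\le\delta t$. There $s+|w|\le C\delta t$.

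Expand $h$ around $x_t$. The linear term is $\{1+o(1)\}s+\{\theta+o(1)\}^\top w$. Since $J\succ0$, for small $\delta$ and large $t$ the quadratic term is at least
$$
c|u|^2-C(s+|w|)^2/t\ \ge\ c|u|^2-C'\delta(s+|w|).
$$
Decreasing $\delta$ if necessary, we obtain on this region
$$
h(x)-h(x_t)\ge s/2+c|u|^2+\theta^\top w-\eta|w| .\tag{A.2}
$$

For fixed $(s,u,w)$, the left-hand side converges to $s+u^\top Ju/2+\theta^\top w$. Dominated convergence gives statement 1 and
$$
\mathbb P(Z\in\mathcal B_t)\asymp t^{p/2}e^{-h(x_t)}=e^{-t+o(t)}.
$$
Relative to this probability, the rest of the region has mass $O(e^{-c\log^2t})$ by (A.2). The rest of $\{Z_m>t\}$ has exponentially small relative mass by (A2). The claim about the density with respect to $P_t$ is immediate from (A1).

On the box, (A.1) gives
$$
h(x)=h(x_t+\sqrt tAu)+\nabla h(x_t)^\top(s\alpha+Bw)+\tilde O(t^{-1/2}).
$$
Since the box is a product set, statement 2 follows. Statement 3 then follows from
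$$
h(x_t+\sqrt tAu)-h(x_t)=u^\top Ju/2+\tilde O(t^{-a}).\qquad\square
$$

We may take $\xi_j=T_j(Z_j)$, where $T_j(t)=-\log\mathbb P(Z_j>t)$. The next lemma shows that these transformations are almost linear, with a slope that is common to each cluster.

**Lemma 2.** *For each cluster $c$ there is a function $\lambda_c(t)=1+\tilde O(t^{-a})$ such that, for $i,j\in c$ and uniformly in $|v|\le t/2$,*
$$
\begin{aligned}
T_j(t+v)-T_j(t)&=\lambda_c(t)v+(1+v^2)\,\tilde O(t^{-1-a}),\\
\lambda_c(t+v)-\lambda_c(t)&=(1+|v|)\,\tilde O(t^{-1-a}),\\
(T_j-T_i)(t+v)-(T_j-T_i)(t)&=(1+|v|)\,\tilde O(t^{-1-a}).
\end{aligned}
$$

**Proof.** Let $m\in c$ and $0\le v\le2$. The measure $\mu$ is invariant under translation by $v\alpha$, and
$$
\{x:x_m>t+v\}\setminus(\mathcal B_t+v\alpha)\ \subset\ \{x:x_m>t\}\setminus\mathcal B_t .
$$
Lemma 1 therefore gives
$$
\frac{\mathbb P(Z_m>t+v)}{\mathbb P(Z_m>t)}=\int e^{h(x)-h(x+v\alpha)}P_t(dx)+O(t^{-1-a}).\tag{A.3}
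$$

Put $\phi(x)=\alpha^\top\nabla h(x)$. Because $H\alpha=0$, (A.1) implies $\nabla\phi=\tilde O(t^{-1-a})$. It follows that
$$
h(x+v\alpha)-h(x)=v\{\phi(x_t)+\zeta(u)\}+\tilde O(t^{-1-a}),
$$
where
$$
\zeta(u)=\phi(x_t+\sqrt tAu)-\phi(x_t)=\tilde O(t^{-1/2-a}).
$$
We have $\zeta^2=\tilde O(t^{-1-2a})$. By Lemma 1(2), the means of $\zeta$ under $P_t$ and $\pi_t$ differ by $\tilde O(t^{-1-a})$. Taking logarithms in (A.3) yields
$$
T_m(t+v)-T_m(t)=\lambda_c(t)v+\tilde O(t^{-1-a}),\qquad\lambda_c(t)=\phi(x_t)+\int\zeta\,d\pi_t .\tag{A.4}
$$
The function $\lambda_c$ is the same for all $m\in c$, and it equals $1+\tilde O(t^{-a})$.

For $v\in[0,1]$, compute $T_m(t+v+1)-T_m(t+v)$ from (A.4), once with base point $t$ and once with base point $t+v$. This gives $\lambda_c(t+v)=\lambda_c(t)+\tilde O(t^{-1-a})$. For general $v$, divide the interval between $t$ and $t+v$ into at most $1+|v|$ pieces of length at most one. Summing this bound and (A.4) over the pieces proves all three claims. $\square$

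**Lemma 3.** *Under $P_t$,*
$$
\begin{aligned}
\mathbb E(W\mid S,U)&=\bar w_t-t^{-1/2}DLU+\tilde O(t^{-1/2-a}),\\
\operatorname{Cov}(W\mid S,U)&=D_t(S,U)-t^{-1}DND+\tilde O(t^{-1-a}).
\end{aligned}
$$
*Here $\bar w_t$ is deterministic and bounded. The matrix $D_t(S,U)$ is block diagonal, equals $D+\tilde O(t^{-a})$, and coincides with $D$ on every Hüsler–Reiss block.*

**Proof.** Put $x^0=x_t+S\alpha+\sqrt tAU$ and $\theta_t=B^\top\nabla h(x_t)=\theta+O(t^{-a})$. By (A.1),
$$
h(x^0+Bw)=h(x^0)+\vartheta^\top w+\frac{w^\top Nw}{2t}+\tilde O(t^{-1-a}),
$$
where
$$
\vartheta=B^\top\nabla h(x^0)=\theta_t+t^{-1/2}LU+\tilde O(t^{-1/2-a}).
$$
The laws $\nu_\vartheta$ have uniformly exponential tails, so the truncation of $w$ has a negligible effect. Expanding the exponential and the normalizing constant gives
$$
\mathbb E\{f(W)\mid S,U\}=\mathbb E_\vartheta f-\frac1{2t}\operatorname{Cov}_\vartheta(f,w^\top Nw)+\tilde O(t^{-1-a})\tag{A.5}
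$$
for polynomials $f$ of degree at most two with bounded coefficients. The subscript $\vartheta$ refers to $\nu_\vartheta$.

Let $\bar w(\vartheta)$ and $D(\vartheta)$ be the mean and covariance of $\nu_\vartheta$. They are smooth near $\theta$, and the derivative of $\bar w$ is $-D(\vartheta)$. By (A.5), the conditional mean is $\bar w(\vartheta)+O(t^{-1})$. Expanding around $\theta_t$ proves the first formula, with $\bar w_t=\bar w(\theta_t)$.

With $w^\circ=w-\bar w(\vartheta)$, (A.5) also gives
$$
\operatorname{Cov}(W\mid S,U)=D(\vartheta)-t^{-1}\Psi+\tilde O(t^{-1-a}),\qquad 
\Psi_{ef}=\tfrac12\operatorname{Cov}_\vartheta(w^\circ_ew^\circ_f,\ w^\top Nw).
$$

Suppose that the coordinates $e$ and $f$ belong to different blocks, and expand $w^\top Nw$ in $w^\circ$. The blocks are independent and centred. A term therefore contributes only if it has one factor from the block of $e$ and one from the block of $f$. Consequently
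$$
\Psi_{ef}=\{D(\vartheta)ND(\vartheta)\}_{ef}=(DND)_{ef}+\tilde O(t^{-a}).
$$
In particular, no third or fourth cumulant appears between different blocks.

On a Hüsler–Reiss block $b$, the vector $w_b$ is Gaussian with covariance $D_{bb}$ for every $\vartheta$. The formula for Gaussian fourth moments gives $\Psi_{bb}=D_{bb}N_{bb}D_{bb}=(DND)_{bb}$. The lemma follows by taking $D_t(S,U)$ to be the block diagonal part of $D(\vartheta)-t^{-1}(\Psi-DND)$. $\square$

### A.2 Proof of Proposition 1

Take $m=i$ and choose $t$ with $T_m(t)=\ell$.

Suppose first that $j$ is in the cluster of $m$. By Lemma 1, applied with both roots, $\mathbb P(Z_j>t\mid Z_m>t)$ and $\mathbb P(Z_m>t\mid Z_j>t)$ have positive limits. Hence $(T_j-T_m)(t)$ converges. By Lemma 2, on the box,
$$
\xi_j-\ell=(T_j-T_m)(t)+S+(BW)_j+o(1).
$$
The limit law is continuous and unbounded above, so $\chi_{ij}$ exists and is positive.

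If $j$ is in another cluster, Lemmas 1 and 2 show that $\xi_j/\sqrt t$, suitably centred, has a non-degenerate normal limit. For each fixed $v>0$, the conditional probability of $\{\ell<\xi_j\le\ell+v\}$ therefore tends to zero. That of $\{\xi_j>\ell+v\}$ is at most $e^{-v}$. Thus $\chi_{ij}=0$. $\square$

### A.3 Proof of Theorem 1

Choose $t$ with $T_m(t)=\ell$, so that $\{\xi_m>\ell\}=\{Z_m>t\}$ almost surely. Summing (A.4) over unit steps gives $\ell=t\{1+\tilde O(t^{-a})\}$. It therefore suffices to prove (1) with $t$ in place of $\ell$.

**Step 1: the standardized coordinates.** Define $\tilde U$ and $\tilde W$ by
$$
\xi-\xi_m\mathbf 1=\sqrt t\,A\tilde U+B\tilde W .
$$
Thus $\tilde W$ is the vector of increments of $\xi$. The entries of $\tilde U$ are $(\xi_r-\xi_m)/\sqrt t$, where $r$ runs over the representatives of the other clusters. Since $BW$ vanishes at these nodes and at $m$, the vector $\tilde U$ is a function of $(S,U)$ alone. By Lemma 2, on the box,
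$$
\tilde U=\text{const}+U+\tilde O(t^{-a}),\tag{A.6}
$$
where constants may depend on $t$.

Consider an increment from $i$ to $j$ in a cluster $c$. Let $z$ be the common value on $c$ of $x_t+S\alpha+\sqrt tAU$. Then $z\asymp t$, and Lemma 2 gives
$$
\xi_j-\xi_i=(T_j-T_i)(z)+\lambda_c(z)(Z_j-Z_i)+\tilde O(t^{-1-a}).
$$
In vector form,
$$
\tilde W=\omega(S,U)+\Lambda(S,U)W+\tilde O(t^{-1-a}).\tag{A.7}
$$
The matrix $\Lambda=I+\tilde O(t^{-a})$ is diagonal and constant on each block. The value $z$ varies by $\tilde O(\sqrt t)$ over the box. By the last two statements of Lemma 2, $\omega$ and $\Lambda$ therefore vary by only $\tilde O(t^{-1/2-a})$.

Combining (A.7) with Lemma 3 yields, under $P_t$,
$$
\begin{aligned}
\mathbb E(\tilde W\mid S,U)&=\text{const}-t^{-1/2}DLU+\tilde O(t^{-1/2-a}),\\
\mathbb E\operatorname{Cov}(\tilde W\mid S,U)&=\tilde D_t-t^{-1}DND+\tilde O(t^{-1-a}).
\end{aligned}\tag{A.8}
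$$
Here $\tilde D_t=\mathbb E(\Lambda D_t\Lambda)=D+\tilde O(t^{-a})$ is block diagonal. On each Hüsler–Reiss block it is a scalar multiple of the corresponding block of $D$.

**Step 2: the covariance matrix.** Let $\Omega$ be the covariance matrix of $(\tilde U,\tilde W)$ given $Z_m>t$. A standard exponential variable satisfies
$$
\mathbb E(\xi_j^2;\mathcal A)\le\mathbb P(\mathcal A)\{2-\log\mathbb P(\mathcal A)\}^2
$$
for every event $\mathcal A$. By Lemma 1, the complement of the box therefore makes a negligible contribution to $\Omega$. On the box, $\tilde U$ and $\tilde W$ are within $\tilde O(1)$ of constants. Hence $\Omega$ may be computed under $P_t$, with error $\tilde O(t^{-1-a})$.

Apply the law of total covariance, conditioning on $(S,U)$, and recall that $\tilde U$ is a function of $(S,U)$. From (A.6), (A.8) and Lemma 1(3),
$$
\begin{aligned}
\Omega_{UU}&=J^{-1}+\tilde O(t^{-a}),\\
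\Omega_{WU}&=-t^{-1/2}DLJ^{-1}+\tilde O(t^{-1/2-a}),\\
\Omega_{WW}&=\tilde D_t+t^{-1}D(LJ^{-1}L^\top-N)D+\tilde O(t^{-1-a}).
\end{aligned}
$$

**Step 3: inversion.** The term containing $LJ^{-1}L^\top$ cancels in the Schur complement:
$$
\Omega_{WW}-\Omega_{WU}\Omega_{UU}^{-1}\Omega_{UW}=\tilde D_t-t^{-1}DND+\tilde O(t^{-1-a}).
$$
Thus $\Omega$ is invertible for large $t$, and block inversion gives
$$
\begin{aligned}
(\Omega^{-1})_{UU}&=J+\tilde O(t^{-a}),\\
(\Omega^{-1})_{WU}&=t^{-1/2}L+\tilde O(t^{-1/2-a}),\\
(\Omega^{-1})_{WW}&=\tilde D_t^{-1}+t^{-1}N+\tilde O(t^{-1-a}).
\end{aligned}
$$

Every $x$ with $x_m=0$ can be written uniquely as $Av+Bw$. The quadratic form of $\Theta^{(m)}(q)$ at $x$ equals that of $\Omega^{-1}$ at $(v/\sqrt t,w)$, which is
$$
w^\top\tilde D_t^{-1}w+t^{-1}\big(v^\top Jv+2w^\top Lv+w^\top Nw\big)+|x|^2\,\tilde O(t^{-1-a}).
$$
The expression in parentheses equals $x^\top Hx$. This proves (1), with $K^{(m)}(q)$ the matrix of the form $w^\top\tilde D_t^{-1}w$.

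This form is a sum over blocks, and each summand involves only the coordinates in its block. Two distinct nodes share at most one block. Statements 1 and 2 follow. On a Hüsler–Reiss block, the summand is $\sum\kappa_{ij}(x_i-x_j)^2$ times a scalar that tends to one, which gives statement 3. $\square$

### A.4 Details for Examples 2 and 3

**Example 2.** Condition (A1) follows by a change of variables. Write $X_i=\rho_{im}X_m+\epsilon_i$, where the Gaussian vector $\epsilon$ is independent of $X_m$. Gaussian tail bounds give the inequality in (A2), and differentiation gives its other requirements.

Next we bound $\delta_q$. Let $\psi=-\log(1-\Phi)$, so that $\xi_i=\psi(X_i)$. The normal hazard function satisfies $0<\psi''<1$, and $0<\psi'(z)-z<1$ for $z\ge0$. Choose $z$ with $\psi(z)=\ell$. Then $z^2=2\ell+O(\log\ell)$.

Given $X_m>z$, the $L^4$ norm of $X_m-z$ is $O(1/z)$. Taylor's formula shows that
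$$
\xi_i=\psi(\rho_{im}z)+\rho_{im}z\,\epsilon_i+O_{L^2}(1).
$$
Hence
$$
\ell^{-1}\Sigma_{ij}^{(m)}(q)=2\rho_{im}\rho_{jm}(\rho_{ij}-\rho_{im}\rho_{jm})+O(\ell^{-1/2}),\tag{A.9}
$$
uniformly in the dimension and in the positive correlations.

**Example 3.** Conditions (A1) and (A3) are immediate. For a weak edge,
$$
\partial_i\partial_jg(x)=\frac{(\varphi_{ij}/4-\varphi_{ij}'')\big(\log(x_i/x_j)\big)}{\sqrt{x_ix_j}}<0 .
$$
By homogeneity, this edge contributes a positive multiple of $(v_i/x_i-v_j/x_j)^2$ to $v^\top\nabla^2g(x)v$. Since $G$ is connected, the restricted Hessian in (A2) is positive definite at every interior point.

The function $g$ extends continuously to $[0,\infty)^d$ and is coercive, so the restricted minimum is attained. Suppose that a minimizer has zero coordinates. They form a union of clusters, and some weak edge joins one of them to a positive coordinate. Raising all zero coordinates to $\varepsilon$ changes $g$ by at most $-c\sqrt\varepsilon+C\varepsilon$, which is negative for small $\varepsilon$. The minimizer $\alpha^c$ is therefore interior, and it is unique by strict convexity.

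Let $m\in c$ and $\delta>0$. By homogeneity and compactness, for small $\eta>0$ the infimum of $g$ over
$$
\{x\ge0:\ x_m\ge1,\ |x-\alpha^c|\ge\delta,\ |w|\le\eta\}
$$
exceeds $g(\alpha^c)$. Since $e^{-\varepsilon g}$ is $\mu$-integrable on the orthant for every $\varepsilon>0$, this gives the inequality in (A2) on $\{|w|\le\eta t\}$. The remaining probability is $O\{\nu(|w|>\eta t)\}$, which decays faster than any exponential.

### A.5 Proof of Proposition 2

For the first part, put $w_j=x_j-x_1$ and $f(y)=e^{-y^4}$. Let $\nu$ be the law with density proportional to
$$
e^{-w_2^2-w_4^2}\,f(w_3-w_2)\,f(w_3-w_4).
$$
Let $Z$ have the law proportional to $e^{-x_1}\mu(dx)$ on the positive orthant. Since $\nu$ has all exponential moments, (A1)–(A3) hold with $g(x)=x_1$ and $\theta^1=0$. By Theorem 1, $\Theta^{(1)}(q)$ converges to the inverse covariance matrix of $\nu$.

Given $w_3$, the variables $w_2$ and $w_4$ are independent with a common mean $r(w_3)$. Their covariance after linear regression on $w_3$ is
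$$
\operatorname{Var}r(w_3)-\frac{\operatorname{Cov}\{r(w_3),w_3\}^2}{\operatorname{Var}w_3}.
$$
This vanishes only if $r$ is affine. Let $\tilde f$ be the convolution of $f$ with $e^{-y^2}$. Differentiation gives $r=-\tilde f'/(2\tilde f)$. If $r$ were affine, $\tilde f$ would be Gaussian, and taking Fourier transforms would show that $f$ is Gaussian too. Hence the $(2,4)$ entry of the inverse covariance matrix is non-zero.

For the second part, (A.9) gives the following limits of $128\,\Gamma^{(m)}_{ij}(q)/\ell$.

| | $\{1,2\}$ | $\{2,3\}$ | $\{1,3\}$ |
|---|---|---|---|
| $m=1$ | 48 | 39 | 15 |
| $m=2$ | 48 | 48 | 96 |
| $m=3$ | 39 | 48 | 15 |
| Sum | 135 | 135 | 126 |

For small $q$, the false edge has the strictly smallest weight. $\square$

### A.6 Proof of Proposition 3

We may assume $k\varepsilon^2\ge1$, since otherwise the bound is trivial. The variables $U_{si}=e^{-\xi_{si}}$ are uniform. Denote their increasing order statistics by $U_{(r),i}$, and put $\bar\xi_{si}=\min(\xi_{si},\log n)$.

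**Ranks.** For $4k\varepsilon^2\le r\le n$, let $\eta_r=\varepsilon\sqrt{k/r}\le1/2$. Binomial Chernoff bounds give
$$
\mathbb P\big(|nU_{(r),i}/r-1|>\eta_r\big)\le2e^{-r\eta_r^2/3}=2e^{-k\varepsilon^2/3}.
$$
Outside these at most $nd$ events, an observation of rank $r\ge4k\varepsilon^2$ satisfies $|\hat\xi_{si}-\bar\xi_{si}|\le2\eta_r$. For smaller ranks the difference is at most $\log n$. The sum over any $k$ observations therefore satisfies
$$
\sum_s|\hat\xi_{si}-\bar\xi_{si}|\le4k\varepsilon^2\log n+2\varepsilon\sum_{r\le k}\sqrt{k/r}\le8k\varepsilon\log n .\tag{A.10}
$$

**Moments.** Let $f$ be one of the $[0,1]$-valued variables $1$, $\bar\xi_i/\log n$ and $\bar\xi_i\bar\xi_j/(\log n)^2$. By Bernstein's inequality,
$$
\Big|\sum_{s=1}^nf_s\mathbf 1\{U_{sm}\le q\}-k\,\mathbb E(f\mid\xi_m>\ell)\Big|\le k\varepsilon\tag{A.11}
$$
except with probability at most $2e^{-3k\varepsilon^2/8}$. There are at most $3d^3$ choices of $(f,m)$.

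The sets $\{s:U_{sm}\le q\}$ and $\{s:R_{sm}\le k\}$ are nested. By (A.11) with $f=1$, they differ in at most $k\varepsilon$ observations.

**Truncation.** Replacing $\bar\xi$ by $\xi$ changes the conditional first moments by at most $1/k$. It changes the conditional second moments by at most
$$
2q^{-1}\mathbb E(\xi_1^2;\ \xi_1>\log n)\le C(\log n)^2/k .
$$
Also $1/k\le\varepsilon$.

Together with (A.10) and (A.11), this shows that the empirical first and second moments have errors at most $C\varepsilon\log n$ and $C\varepsilon(\log n)^2$, respectively. All first moments are at most $1+\log n$, so the covariances have errors at most $C'\varepsilon(\log n)^2$. A union bound completes the proof. $\square$

### A.7 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** By Corollary 1, we can choose $q^*$ so that for all $q\le q^*$, each population maximum lies on the correct side of both thresholds, at distance at least $1/(2\ell\log\ell)$.

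By Theorem 1, the matrices $\Theta^{(m)}(q)$ are uniformly bounded for $q\le q^*$. Hence there is a $c_1>0$ such that
$$
\|\hat\Sigma^{(m)}-\Sigma^{(m)}(q)\|_\infty\le\frac{c_1}{\ell\log\ell}
\quad\Longrightarrow\quad
\|\hat\Theta^{(m)}-\Theta^{(m)}(q)\|_\infty\le\frac1{4\ell\log\ell}.
$$
Apply Proposition 3 with $\varepsilon=c_1/\{C_0(\log n)^2\ell\log\ell\}$. $\square$

**Proof of Theorem 3.** The deterministic step follows Cai et al. (2011). Fix $m$, and write $H=H^{(m)}$ and $\hat S=\ell^{-1}\hat\Sigma^{(m)}$. Suppose that $\|\hat S-H^{-1}\|_\infty\le\tau/M$.

Then $He_j$ is feasible, so the minimizer $\hat v$ satisfies $\|\hat v\|_1\le M$. It follows that
$$
\|H^{-1}\hat v-e_j\|_\infty\le2\tau,\qquad\|\hat v-He_j\|_\infty\le2M\tau=\tfrac25H_{\min}.
$$
If this holds for all $m$, then $\tilde E=E$.

Since $\delta_q\le\tau/(2M)$, it suffices that
$$
\max_m\|\hat\Sigma^{(m)}-\Sigma^{(m)}(q)\|_\infty\le\frac{\ell H_{\min}}{10M^2}.
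$$
Proposition 3 gives the stated bound. $\square$
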